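# When Dirichlet Mixtures of Normals Learn the Number of Modes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Escobar and West (1995) assess multimodality by counting the modes of predictive densities sampled from a Dirichlet process mixture of normals with component-specific variances. We prove consistency theorems for this posterior distribution, with hyperparameters fixed or given a compactly supported prior. Suppose the true density has a finite moment of some positive order and, near a compact interval, is positive and Hölder smooth of order $\beta>2$, with nondegenerate critical points, none at an endpoint. Then the number of modes in the interval is learned, however rough the density is elsewhere. If the density is regular in this sense throughout its central part and meets a tail condition, the interval may grow to contain all but polylogarithmically many observations. For finite normal mixtures with nondegenerate critical points, the count is consistent on the whole line. Counterexamples show that no $\beta<2$ suffices, that the trimming cannot be dropped in general, and that a common component variance can make the count diverge.

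*Keywords:* Density derivatives; Dirichlet process; Local smoothing; Multimodality; Posterior consistency

## 1. INTRODUCTION

Dirichlet process mixtures of normals (Ferguson 1983; Lo 1984) are used both to estimate a density and to ask how many groups a population contains. Escobar and West (1995) addressed the second question through two posterior distributions: one for the number $k$ of occupied components, and one for the number $h$ of modes of the predictive density. They gave priority to $k$, and offered $h$ as a cautious alternative that should depend less on the groups being normal.

Later theory has concentrated on $k$, and much of it is negative. With a fixed precision parameter, the posterior of $k$ is inconsistent even for data from a finite normal mixture (Miller and Harrison 2014). For location kernels and large precision, $k$ grows logarithmically (Ascolani 2026). A prior on the precision restores consistency for certain separated kernels of bounded support (Ascolani, Lijoi, Rebaudo and Zanella 2023). When the kernel is misspecified, the inferred number of components diverges even in finite mixture models (Cai, Campbell and Broderick 2021).

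Counting the modes of posterior draws from a mixture remains in practical use (Basturk et al. 2026), but we know of no consistency theorem for $h$ in the Dirichlet mixture model. The closest results concern other procedures:

- The taut string recovers modality (Davies and Kovac 2004).
- The modes of kernel estimates are well understood, including their spurious modes in the tails (Mammen, Marron and Fisher 1992; Hall and York 2001; Geshkovski, Rigollet and Sun 2024).
- There is Bayesian theory for the extrema of regression functions under spline and Gaussian process priors (Yoo and Ghosal 2019; Li, Liu, Yu and Vannucci 2021).

For location-scale Dirichlet mixtures, Canale and De Blasi (2017) obtain the Hellinger rate $n^{-\beta/(2\beta+3)}$, up to logarithms, at globally smooth, light-tailed densities. Such a rate does not control $h$. One narrow component of small weight, or one observation forming its own cluster in a tail, can add a mode.

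This paper shows that the suggestion of Escobar and West is right in a strong sense. For smooth densities with nondegenerate critical points, the posterior mode count is asymptotically exact away from the extreme tails, and normality of the groups plays no part. For finite normal mixtures with nondegenerate critical points it is exact on the whole line. With fixed hyperparameters, one and the same posterior is then consistent for modes and inconsistent for components. We also locate the smoothness threshold, and give an example in which component-specific variances are essential.

The main tool is a local bound on the posterior, obtained by cutting a window out of an arbitrary normal mixture and pasting in a better fit at small prior cost. Several ingredients are standard:

- the gamma process representation of the posterior (James, Lijoi and Prünster 2009);
- comparison of prior masses (Ghosal and van der Vaart 2017);
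- moment matching (Ghosal and van der Vaart 2001);
- bias-corrected normal approximation (Kruijer, Rousseau and van der Vaart 2010);
- comparison of a likelihood with that of a convex combination (van de Geer 1993).

We also use balayage for the heat equation (Doob 1984) and the hole-filling iteration of Widman (1971).

Section 2 specifies the model, and Section 3 states the consistency theorems. Section 4 shows that their smoothness and trimming restrictions are needed. Section 5 treats the model with a common variance, and Section 6 lists what remains open. The proofs are in an appendix.

## 2. THE MODEL AND ITS PREDICTIVE MODES

Write $\phi_\theta$ for the normal density with mean and variance $\theta=(\mu,V)\in\Theta=\mathbb R\times(0,\infty)$, and $\phi$ for the standard normal density. For a finite measure $Q$ on $\Theta$, put $f_Q=\int\phi_\theta\,dQ(\theta)$. The model is

$$
(Y_i\mid\pi_i)\sim\phi_{\pi_i},\qquad(\pi_i\mid G)\sim G,\qquad G\sim D(\alpha G_0),
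$$

where $D(\alpha G_0)$ is the Dirichlet process. Under $G_0$, the precision $V^{-1}$ is gamma with shape $s/2$ and rate $S/2$, and $(\mu\mid V)\sim N(m,\tau V)$. The constants $s,S>0$ are fixed. Throughout, the hyperparameters $(\alpha,m,\tau)$ are either fixed or have a prior supported on a compact subset of $(0,\infty)\times\mathbb R\times(0,\infty)$.

Given the hyperparameters and $\pi=(\pi_1,\dots,\pi_n)$, the next observation has density

$$
p_\pi=\frac{1}{\alpha+n}\Big(\alpha f_{G_0}+\sum_{i=1}^n\phi_{\pi_i}\Big),\tag{1}
$$

where $f_{G_0}$ is a Student $t$ density centred at $m$. Let $h(I)$ be the number of local maxima of $p_\pi$ lying in $I$. Then $h=h(\mathbb R)$ is the quantity whose posterior Escobar and West tabulate.

We suppose that the data $D_n=\{Y_1,\dots,Y_n\}$ are an independent sample from a density $f_0$, whose mode counts are $h_0(I)$ and $h_0$. Let $\mathbb P$ be the joint law obtained by drawing $D_n$ from $f_0$ and then drawing all parameters from their posterior. Thus $\mathbb P(E_n)\to1$ if and only if the posterior probability $P(E_n\mid D_n)$ tends to one in probability.

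We call $f_0$ *regular on* a compact interval $I$ if:

- $f_0$ is positive and of Hölder class $C^\beta$, for some $\beta>2$, on a neighbourhood of $I$;
- $f_0'\neq0$ at the endpoints of $I$, and $f_0''\ne0$ at every zero of $f_0'$ in $I$.

## 3. CONSISTENCY

The first result assumes no smoothness away from the interval of interest.

**Theorem 1.** *Suppose $f_0$ has a finite moment of some positive order and is regular on $I$. Then $\mathbb P\{h(I)=h_0(I)\}\to1$. Moreover, for an absolute constant $a$ and some $C<\infty$, with $\mathbb P$-probability tending to one,*

$$
\sup_I|p_\pi^{(r)}-f_0^{(r)}|\le C(\log n)^a\,n^{-(\beta-r)/(2\beta+3)},\qquad r=0,1,2.\tag{2}
$$

The case $r=1$ of (2) also bounds the errors in the locations of the modes and antimodes.

To reach into the tails, put $\psi=\log f_0$. Suppose there are $x_*,c_1>0$ and $A\ge1$ such that $\psi$ is twice continuously differentiable on $|x|\ge x_*$, and there

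$$
1+c_1\le-x\psi'(x)\le|\psi(x)|^A,\qquad x^2|\psi''(x)|\le|\psi(x)|^A.\tag{3}
$$

This holds for finite normal mixtures, for logistic and Gumbel densities, and for every Student $t$ density. For $B>0$, let $r_n=\lceil(\log n)^B\rceil$ and define the trimmed range of the order statistics,

$$
I_n(B)=[Y_{(r_n)},\,Y_{(n+1-r_n)}].
$$

**Theorem 2.** *Suppose $f_0$ satisfies (3) and is regular on $[-x_*,x_*]$. Then there is a constant $B$, depending only on $A$, such that $\mathbb P\{h(I_n(B))=h_0\}\to1$.*

Theorems 1 and 2 also hold with the Bayes estimate $E(p_\pi\mid D_n)$ in place of $p_\pi$.

When the groups really are normal, no trimming is needed.

**Theorem 3.** *Let $f_0$ be a finite mixture of normal densities, with arbitrary means and variances, such that $f_0'$ and $f_0''$ have no common zero. Then $\mathbb P(h=h_0)\to1$.*

So the superfluous clusters that make $k$ inconsistent do not appear as modes anywhere on the line.

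## 4. LIMITS OF CONSISTENCY

For a twice continuously differentiable density, a critical point at $0$ is nondegenerate exactly when $|f_0'(x)|\ge c|x|$ near $0$. This inequality still makes sense with less smoothness, but it then no longer ensures consistency.

**Theorem 4.** *In each of the following cases there is a positive symmetric density $f_0$ with the stated properties, having Cauchy tails and $f_0'<0$ on $(0,\infty)$, so that $h_0=1$.*

*(a) Given $\beta\in(1,2)$: $f_0$ is of class $C^\beta$ and $|f_0'(x)|\ge c|x|$ on $[-1,1]$, but $\mathbb P\{h([-1,1])\ge2\}\to1$ along a subsequence of sample sizes.*

*(b) Given $B>0$: $f_0$ is infinitely differentiable and satisfies the hypotheses of Theorem 2 for some $A$, but $\mathbb P\{h(I_n(B))\ge2\}\to1$ along a subsequence of sample sizes.*

By (a), the smoothness threshold in Theorem 1 cannot be lowered. By (b), the exponent $B$ in Theorem 2 must depend on the tails, and the hypotheses of that theorem do not imply consistency on the whole line.

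## 5. LOCAL AND GLOBAL SMOOTHING

Escobar and West also discuss a version of the model in which all components share one variance. Take $V^{-1}$ to have the gamma prior above and, given $V$, draw the means from a Dirichlet process with base measure $\alpha N(m,\tau V)$. The predictive density is (1), with $\pi_i=(\mu_i,V)$ and with $\phi_{m,(1+\tau)V}$ in place of $f_{G_0}$.

**Theorem 5.** *Let $f_0$ be a Student $t$ density with $\nu\in(2,3)$ degrees of freedom. In the common variance model there is $c>0$ such that $\mathbb P\{h(I_n(B))\ge c\log n\}\to1$ for every $B>0$.*

For the same data and $B$ large enough, Theorem 2 shows that component-specific variances give exactly one mode in $I_n(B)$, with probability tending to one.

## 6. FURTHER COMMENTS

The consistency statements are pointwise in $f_0$. They do not provide upper confidence bounds for $h_0$ that are uniform over nonparametric classes, which is impossible for any method (Donoho 1988). The logarithmic exponents are far from optimised (the proof gives $a=53$), so the bounds offer no numerical guidance at practical sample sizes.

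Three questions are not settled here:

- the boundary case $\beta=2$;
- consistency on the whole line for particular densities outside Theorem 3, such as the logistic;
- the untruncated hyperpriors used in the data analysis of Escobar and West. Our results cover the fixed-hyperparameter model of their Algorithm I, and any compact truncation of those hyperpriors.

## APPENDIX: PROOFS

Write $L=\log n$, let $|Q|$ be the total mass of $Q$, and put

$$
q(\theta)=(1+\mu^2)/V.
$$

Since $f_0$ has a finite moment, we can fix $b\ge1$ so that $\Omega_n=\{\max_i|Y_i|\le n^b\}$ has probability tending to one. Let $K$ be a constant, as large as needed relative to $b$, and put $\eta=n^{-K}$ and $\delta=n^{-3K}$.

Positive constants $c,C$ may depend on $b$, $K$ and the prior. In the proofs of the theorems they may also depend on $f_0$. They never depend on $n$, which is taken large. A quantity is *negligible* if it is $O(e^{-cL^2})$. Expectation over the data is written $E_0$.

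Uniformly in the hyperparameters, for some $c_0>0$,

$$
cV^{-(s+3)/2}e^{-Cq(\theta)}\le\alpha\frac{dG_0}{d\theta}\le CV^{-(s+3)/2}e^{-2c_0q(\theta)}.\tag{4}
$$

Let $\bar G$ be the measure whose density is the right side of (4). Then $\int e^{c_0q}\,d\bar G<\infty$.

### A.1 The unnormalised mixing measure

Given $\alpha$, draw $T$ from the gamma distribution with shape $\alpha+n$ and rate $n+1$, independently of everything else. Put $\Gamma=TG$ and $f=f_\Gamma$. The total mass of a gamma process is independent of its normalisation. This gives two descriptions of the posterior, both conditional on the hyperparameters.

First, $\Gamma$ has density proportional to

$$
\mathcal L(\Gamma)=e^{-n|\Gamma|}\prod_if_\Gamma(Y_i)
$$

with respect to a reference law under which its weights and locations $(w,\theta)$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,dG_0(\theta)$.

Second, suppose $\pi$ has distinct values $\pi_j^*$ with multiplicities $n_j$. Given $\pi$, we have $\Gamma=\sum_jw_j\delta_{\pi_j^*}+\Gamma^\circ$, with independent terms. Here $w_j$ is gamma with shape $n_j$ and rate $n+1$, and $\Gamma^\circ$ is a gamma process with shape $\alpha G_0$ and rate $n+1$. Hence

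$$
p_\pi=\frac{n+1}{n+\alpha}\,E(f\mid\pi,\alpha,m,\tau,D_n).\tag{5}
$$

Call an atom of $\Gamma$ *heavy* if its weight is at least $\delta$, and *light* otherwise. Put $\|f\|=\max_{r\le2}\sup|f^{(r)}|$. Let $\mathcal G$ be the event that:

- $|\Gamma|\le2$, and there are at most $2n$ heavy atoms;
- the sum of $q(\theta)$ over the heavy atoms is at most $n^{2K}$;
- the light atoms contribute to $f$ a function of norm at most $\eta/2$.

**Lemma 1.** *On $\Omega_n$ we have $E(\|f\|^2\mid D_n)\le Cn^3$. Also, with posterior probability $1-O(n^{-K})$, the event $\mathcal G$ holds and every $\pi_i$ is the location of a heavy atom.*

*Proof.* Condition on the hyperparameters and on the partition of the observations. Each $1/V_j^*$ is gamma with shape $(s+n_j)/2$ and rate at least $S/2$. Given $V_j^*$, the mean $\mu_j^*$ is normal with mean $O(n^b)$ and variance at most $V_j^*$. So $E(V_j^*)^{-3}\le Cn^3$ and $Eq(\pi_j^*)\le Cn^{2b+1}$.

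The weights are independent of the locations, and $\|f\|^2\le C|\Gamma|\int(1+V^{-3})\,d\Gamma$. This gives the moment bound.

The number of heavy atoms of $\Gamma^\circ$ is Poisson with mean $O(L)$, so the sum of $q$ over heavy atoms has mean $O(n^{2b+2})$. The light atoms have expected total weight at most $(n+\alpha)\delta$, so their contribution has expected norm $O(n^4\delta)$. Finally, $P(w_j<\delta)\le(n+1)\delta$. Now apply Markov's inequality and the exponential tail bounds for gamma and Poisson variables. ◇

### A.2 A comparison inequality

A *region* is a closed set $\mathcal A\subset\Theta$ that contains $(0,n^{2b+2})$ and has the following property. For each $\theta\in\mathcal A$ with $n^{-3K}\le V\le n^{3K}$, the disc of radius $n^{-20K}$ about $\theta$ meets $\mathcal A$ in area at least $n^{-100K}$.

A measure $Q$ is *admissible* if it consists of at most $n^2$ atoms, all in $\mathcal A$ and with $n^{-3K}\le V\le n^{3K}$. Its *cost* is the sum of $L+q(\theta)$ over its atoms.

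Let $\Gamma_{\mathcal A}$ consist of the heavy atoms of $\Gamma$ in $\mathcal A$, and write $f_{\mathcal A}$ for their contribution to $f$. Fix an interval $W\subset[-3n^b,3n^b]$, a function $\omega:\mathbb R\to[0,1]$ vanishing off $W$, and a function $g>0$ with $\int_Wg\le2$. Put

$$
F=f_{\mathcal A}+\eta,\qquad\tilde F=(1-\omega)F+\omega g,
$$

$$
\mathcal D=n\int\frac{\omega(1-\omega)(F-g)^2}{\tilde F},\qquad\mathcal R=n\int\frac{\omega(F-g)(f_0-g)}{\tilde F}.
$$

**Lemma 2.** *Let $M=M(\Gamma_{\mathcal A})$ be a function that does not involve the data. Suppose that on $\mathcal G$:*

*(i) $f-f_{\mathcal A}\le\eta$ on $W$;*

*(ii) some admissible $Q$ of cost at most $M$ satisfies $f_Q\ge(1-\omega)f_{\mathcal A}+\omega g-\eta$ on $[-n^b,n^b]$ and $|Q|\le\int\{(1-\omega)f_{\mathcal A}+\omega g\}+1/n$.*

*Then on $\Omega_n$, outside an event of $\mathbb P$-probability $O(n^{-K})$,*

$$
c_0\sum_{\theta\in\Gamma_{\mathcal A}}q(\theta)+\mathcal D\le C(M+L)+\mathcal R.\tag{6}
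$$

*Proof.* Condition on data in $\Omega_n$, on the hyperparameters, and on $\Gamma-\Gamma_{\mathcal A}$. The reference law of $\Gamma_{\mathcal A}$ is Poisson on $[\delta,\infty)\times\mathcal A$, with an intensity $\Lambda$ of mass $O(L)$. The posterior density with respect to this law is $\mathcal L(\Gamma)/Z$, where $Z$ is the normalising constant.

Fix $\Gamma\in\mathcal G$, and add to its $Q$ an atom of weight $n^{-2}$ at $(0,n^{2b+2})$. This atom contributes at least $4\eta$ throughout $[-n^b,n^b]$. Let the resulting atoms be $(w_j,\theta_j)$, $j\le J$, and put

$$
U_j=[w_j+\delta,w_j+2\delta]\times\{\theta\in\mathcal A:|\theta-\theta_j|\le n^{-20K}\}.
$$

Consider the configurations of exactly $J$ points that can be labelled so that the $j$th lies in $U_j$. Since $|Q|\le5$, (4) shows that their reference probability is at least

$$
e^{-|\Lambda|}\frac1{J!}\prod_j\Lambda(U_j)\ge e^{-C(M+L)}.
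$$

Let $\Gamma'$ be obtained from $\Gamma$ by replacing $\Gamma_{\mathcal A}$ with any such configuration. The new atoms contribute at least $(1-\omega)f_{\mathcal A}+\omega g+\eta\ge\tilde F$ at each observation. On $W$ we have $f\le F$ by (i). At observations off $W$ we have $f\le f_{\Gamma'}$ and $F=\tilde F$. So $f/f_{\Gamma'}\le F/\tilde F$ at every observation. Also $|\Gamma'|-|\Gamma|\le\int(\tilde F-F)+3/n$.

Bounding $Z$ below by its integral over these configurations gives, on $\mathcal G$,

$$
\frac{\mathcal L(\Gamma)}Z\le e^{C(M+L)}\,U,\qquad U=e^{n\int(\tilde F-F)}\prod_i\frac F{\tilde F}(Y_i).\tag{7}
$$

The right side depends only on $\Gamma_{\mathcal A}$ and the data. For fixed $\Gamma_{\mathcal A}$, the inequality $x\le e^{x-1}$ gives

$$
E_0U\le\exp\Big\{n\int\frac{(F-\tilde F)(f_0-\tilde F)}{\tilde F}\Big\}=e^{\mathcal R-\mathcal D}.
$$

The equality uses $F-\tilde F=\omega(F-g)$ and $f_0-\tilde F=f_0-g-(1-\omega)(F-g)$.

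By (4), $\Lambda\le e^{-c_0q}\Lambda_*$, where $\Lambda_*$ has mass $O(L)$ and does not involve the hyperparameters. The reference law is therefore dominated by $e^{-c_0\sum q}\sum_j\Lambda_*^{\otimes j}/j!$. Integrate (7) against this measure and then over the data, to obtain

$$
\int_{\Omega_n\cap\mathcal G}\exp\Big\{c_0\sum q+\mathcal D-\mathcal R-C(M+L)\Big\}\,d\mathbb P\le e^{|\Lambda_*|}\le n^C.
$$

Markov's inequality and Lemma 1 give (6). ◇

A *cell* is a set of the form $\{|\mu-\mu_0|\le V_0^{1/2}/4,\ |V-V_0|\le V_0/8\}$.

**Lemma 3.** *Let $Q$ be a finite measure on a cell. There is a measure $Q'$ of the same mass, with $O(L^4)$ atoms in the support of $Q$, such that $\sup|f_Q-f_{Q'}|\le Ce^{-cL^2}V_0^{-1/2}|Q|$.*

*Proof.* For real $x$, the function $\theta\mapsto\phi_\theta(x)$ is analytic and bounded by $CV_0^{-1/2}$ on the complex polydisc $|\mu-\mu_0|\le V_0^{1/2}$, $|V-V_0|\le V_0/2$. On the cell it is therefore within $C2^{-L^2}V_0^{-1/2}$ of its Taylor polynomial of degree $\lceil L^2\rceil$. By Carathéodory's theorem, $O(L^4)$ atoms in the support of $Q$ match all moments of $Q$ up to that degree. ◇

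### A.3 The local bound

Let $|x_0|\le n^b$ and $n^{-1}\le\rho\le L^{-10}$. Put

$$
\kappa=f_0(x_0),\quad\ell=\rho(1+|x_0|),\quad\epsilon=(n\kappa\ell\rho^2)^{-1/2},\quad W=\{|x-x_0|\le L^9\ell\}.
$$

Write $2W$ for the concentric interval of twice the length.

**Proposition 1.** *Suppose $\epsilon\le1$. Let $g$ be a mixture of normal densities of variance $\ell^2$, with a positive mixing measure of mass at most $n$. Suppose that*

$$
\frac\kappa2\le g\le2\kappa\ \text{ and }\ \Big|\frac{f_0}g-1\Big|\le L^{-6}\ \text{ on }W,\qquad\int_W\Big(\frac{f_0}g-1\Big)^2\le L^{10}\ell\epsilon^2.\tag{8}
$$

*Let $a=53$, and let $p$ be any of $f$, $p_\pi$ and $E(p_\pi\mid D_n)$. Then on $\Omega_n$,*

$$
\sup_{|x-x_0|\le\ell}\ell^r|p^{(r)}(x)-g^{(r)}(x)|\le L^a\kappa\epsilon,\qquad r=0,1,2,\tag{9}
$$

*outside an event whose $\mathbb P$-probability decays faster than every power of $n$, uniformly in $x_0$, $\rho$ and $g$.*

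*Proof.* Use the coordinate $y=(x-x_0)/\ell$ for points, and $z=(\mu-x_0)/\ell$, $v=V/\ell^2$ for atoms. If $|z|\le2L^9$, then $q(\theta)$ is within constant factors of $\rho^{-2}/v$. Let $\Phi(R)$ be the sum of $q(\theta)$ over the heavy atoms with $v<1$ and $|z|\le R$.

*Step 1: cutting and pasting.* For $10L\le R\le L^9-5L$ and $t\in\{\frac12,1\}$, put

$$
W_R=\{|y|\le R+L\},\qquad\chi(y)=\int_{-R}^R\phi(y-u)\,du,\qquad\omega=t\chi1_{W_R},
$$

$$
\mathcal A=\{|z|\le(R+4L)\max(1,v^{1/2}),\ V\le n^{3K}\}.
$$

The set $\mathcal A$ is a region. We verify the hypotheses of Lemma 2 on $W_R$, with

$$
M=CL^{14}\rho^{-2}+CL^5\{\Phi(R+4L)-1_{t=1}\Phi(R-L)\}.\tag{10}
$$

On $\mathcal G$, heavy atoms have $V\ge n^{-2K}$. A heavy atom outside $\mathcal A$ either has $V>n^{3K}$ or is at least $3L$ standard deviations from $W_R$. This gives (i).

For (ii), note that $\omega$ and $t\chi$ differ negligibly. We represent $(1-t\chi)f_{\mathcal A}+t\chi g$ by three operations.

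*Sweeping.* Take an atom with $v>1$ and $|z|<(R+2L)v^{1/2}$. Let $z$ move as a standard Brownian motion while $v$ decreases at unit speed. Stop when $v=1$ or $|z|=(R+2L)v^{1/2}$. By the heat equation, $\phi_{z,v}(y)$ is a bounded martingale for each $y$. So the atom can be replaced by its weight times the exit distribution, without changing $f_{\mathcal A}$.

After this, we leave alone all mass with $|z|\ge(R+2L)\max(1,v^{1/2})$, since it contributes negligibly on $W_R$. The remaining mass has $v\le1$ and $|z|<R+2L$.

*Multiplying.* For the remaining mass, use the identity

$$
\phi(y-u)\,\phi_{z,v}(y)=\phi_{z,1+v}(u)\,\phi_{z',v'}(y),\qquad v'=\frac v{1+v},\quad z'=z+v'(u-z).
$$

Integrating it against $(1-t1_{|u|\le R})\,du$ expresses $(1-t\chi)\phi_{z,v}$ as a positive normal mixture. Discard the negligible part with $|u-z|>L$. What is left has variance $v'\in[v/2,v]$ and means within $Lv^{1/2}$ of $z$, so it lies in $\mathcal A$. If $t=1$ and $|z|\le R-L$, nothing is left.

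The same identity, integrated against $t1_{|u|\le R}\,du$, represents $t\chi g$ up to negligible error by a mixture with $v'=\frac12$ and $|z'|\le R+L$.

*Compressing.* The mass coming from $g$ and from atoms with $v\ge1$ lies in $\mathcal A\cap\{v\ge\frac12\}$. This set is covered by $O(L)$ geometric layers in $v$, each of $O(L^9)$ cells, and on it $q\le C(\rho^{-2}+L^{18})\le C\rho^{-2}$. Lemma 3 replaces this mass by atoms of total cost $O(L^{14}\rho^{-2})$.

The mass coming from one atom $\theta$ with $v<1$ occupies $O(L)$ cells. It is replaced by $O(L^5)$ atoms, each of cost at most $Cq(\theta)$.

All errors in density and in total mass are negligible, and there are $O(nL^5)$ atoms in all. This proves (ii), with $M$ as in (10).

*Step 2: iteration.* For $1\le i\le3L^7$, put

$$
R_i=10Li,\qquad\Phi_i=\Phi(R_i-L),\qquad\Delta_i=n\int_{W_{R_i}}\frac{(f-g)^2}{f+g}.
$$

Work on $\mathcal G$, and assume (6) for all these radii and both values of $t$. This excludes probability $O(L^7n^{-K})$. By (8),

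$$
\mathcal B:=n\int_W(f_0-g)^2/g\le2L^{10}\rho^{-2}.
$$

On $W_R$ we have $|F-f|\le\eta$, and the map $x\mapsto(x-g)^2/(x+g)$ has Lipschitz constant $3$ on $x\ge0$. Replacing $F$ by $f$ below therefore costs only $O(1)$.

First take $t=\frac12$ and $R=R_{i+1}$. Since $\omega\le\frac12$ and $\tilde F\ge\omega g$, the inequality $2xx'\le x^2+x'^2$ gives $\mathcal R\le\mathcal D/2+\mathcal B$. On $W_{R_i}$ we have $\frac14\le\omega\le\frac12$, so $\mathcal D\ge\Delta_i/8-O(1)$. Then (6) yields

$$
\Delta_i\le C(L^5\Phi_{i+2}+L^{14}\rho^{-2}).\tag{11}
$$

Next take $t=1$ and $R=R_i$. Since $\tilde F\ge\omega g$, we have $\mathcal R\le n\int_{W_{R_i}}|f_0/g-1|\,|F-g|$. We use the elementary bound

$$
|f-g|\le\frac{(f-g)^2}{f+g}+\frac{2g^{1/2}|f-g|}{(f+g)^{1/2}}.\tag{12}
$$

Together with (8), the Cauchy–Schwarz inequality and (11), it gives

$$
\begin{aligned}
\mathcal R&\le L^{-6}\Delta_i+2(\mathcal B\Delta_i)^{1/2}+O(1)\\
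&\le2L^{-6}\Delta_i+L^6\mathcal B+O(1)\le C(L^{-1}\Phi_{i+2}+L^{16}\rho^{-2}).
\end{aligned}
$$

Insert this and (10) in (6), and absorb the term $CL^{-1}\Phi_i$ on the left. The result is

$$
\Phi_i\le C_1L^5(\Phi_{i+2}-\Phi_i)+C_1L^{16}\rho^{-2}.
$$

Equivalently,

$$
\Phi_i-C_1L^{16}\rho^{-2}\le\frac{C_1L^5}{1+C_1L^5}\big(\Phi_{i+2}-C_1L^{16}\rho^{-2}\big).
$$

Iterate $\lfloor L^7\rfloor$ times from $i=3$. The product of the factors is negligible, while every $\Phi_i\le n^{2K}$. With (11), this gives

$$
\Phi_3\le CL^{16}\rho^{-2},\qquad\Delta_1\le CL^{21}\rho^{-2}.\tag{13}
$$

*Step 3: derivatives.* Since $\rho^{-2}=n\kappa\ell\epsilon^2$ and $\epsilon\le1$, (12) and (13) give

$$
\int_{|y|\le11L}|f-g|\,dy\le CL^{21}\kappa\epsilon.\tag{14}
$$

By (13), every heavy atom with $|z|\le29L$ has $v\ge L^{-18}$. Let $f_1$ be the contribution of all heavy atoms with $v\ge L^{-18}$. On $|y|\le11L$, the function $f-f_1$ and its first two derivatives in $y$ are $O(\eta n^{2b})$. For large $K$ this is at most $\kappa\epsilon/n$, because $\kappa\epsilon\ge\kappa\epsilon^2\ge n^{-b-1}$.

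Put $\xi_0=2L^{10}$ and

$$
H(y)=e^{-y^2/2}\,\frac1{2\pi}\int_{-\xi_0}^{\xi_0}e^{i\xi y}\,d\xi.
$$

The Fourier transform of $H$ is $1_{[-\xi_0,\xi_0]}*\phi$. It lies in $[0,1]$ and differs negligibly from $1$ on $|\xi|\le\xi_0/2$. Every component of $f_1-g$ has transform bounded in modulus by $\exp(-L^{-18}\xi^2/2)$, which has negligible integral against $1+\xi^2$ on $|\xi|>\xi_0/2$. Hence, for $r\le2$ and with derivatives taken in $y$, the function $(f_1-g)^{(r)}$ differs negligibly from $H^{(r)}*(f_1-g)$.

Now $|H^{(r)}(y)|\le CL^{30}e^{-y^2/4}$. With (14), this proves (9) for $p=f$, with $CL^{51}$ in place of $L^a$.

*Step 4: predictive densities.* On $|y|\le1$ we have $\ell^r|g^{(r)}|\le CL^2\kappa$, since components more than $L$ standard deviations away contribute negligibly. Also $\epsilon\ge n^{-1/2}$, since $\int_Wg\le2$. So the bound of Step 3 holds for $\hat f=(n+1)f/(n+\alpha)$ as well.

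Let $N(p)$ be the maximum over $r$ of the left side of (9), divided by $\kappa\epsilon$. We always have $N(\hat f)\le Cn^{3b+3}(1+\|f\|)$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
\int_{\Omega_n}\{N(\hat f)-L^{52}\}_+\,d\mathbb P\le Cn^{3b+5-K/2}.
$$

The integrand is convex in $\hat f$. By (5) and Jensen's inequality, the same bound holds for $p_\pi$ and for $E(p_\pi\mid D_n)$. Since $K$ is arbitrary, Markov's inequality completes the proof. ◇

### A.4 The consistency theorems

**Proof of Theorem 1.** Let $x_0\in I$ and $\rho=n^{-1/(2\beta+3)}$, so that $\epsilon\asymp\ell^\beta$. Choose a smooth, compactly supported $H_1$ such that $H_1*\phi$ has integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. The function $g_1=\ell^{-1}H_1(\cdot/\ell)*f_0$ is positive on $2W$. Put $g=(g_11_{2W})*\phi_{0,\ell^2}$.

Taylor expansion gives $g^{(r)}-f_0^{(r)}=O(\ell^{\beta-r})$ on $W$ for $r\le2$. So (8) holds, uniformly in $x_0$. Applying Proposition 1 on a grid of spacing $1/n$ gives (2).

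The zeros of $f_0'$ in $I$ are finite in number. Each has a neighbourhood on which $f_0''$ is bounded away from zero, and $f_0'$ is bounded away from zero on the rest of $I$. By (2), $p_\pi$ has exactly one critical point in each neighbourhood, of the same type as that of $f_0$, and no others in $I$. ◇

**Proof of Theorem 2.** By (3), $|x|^{1+c_1}f_0(x)$ is nonincreasing in $|x|$ on each tail. So $f_0$ has a finite moment of positive order, and the tail probability beyond $x$ is at most $|x|f_0(x)/c_1$.

Put $B=1+7(a+2A+1)$. Let $J_n$ be the interval whose endpoints, one in each tail, solve $n|x|f_0(x)=L^{B-1}$. Enlarge $b$ so that $J_n\subset[-n^b,n^b]$. The expected number of observations outside $J_n$ is $O(L^{B-1})$. Hence $[-x_*,x_*]\subset I_n(B)\subset J_n$ with probability tending to one.

Let $x_0\in J_n$ with $|x_0|\ge x_*$. Put $X=1+|x_0|$ and $\rho=(n\kappa XL^{4A})^{-1/7}$. Then

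$$
n^{-1}\le\rho\le L^{-a-2A-1},\qquad\epsilon=L^{2A}\rho^2.
$$

We have $|\psi(x_0)|\le CL$. By (3), $|\psi'|\le CL^A/X$ on $2W$ for as long as $|\psi-\psi(x_0)|\le1$. Since $L^{A+9}\rho\to0$, it follows that $f_0=\kappa(1+o(1))$ and $|f_0''|\le C\kappa L^{2A}/X^2$ throughout $2W$.

So $g=(f_01_{2W})*\phi_{0,\ell^2}$ satisfies $|g-f_0|+\ell|g'-f_0'|\le C\kappa\epsilon$ on $W$, and (8) holds. On $|x-x_0|\le\ell$, Proposition 1 gives

$$
|p-f_0|=o(\kappa),\qquad|p'-f_0'|\le CL^{a+2A}\rho\,\kappa/X=o(\kappa/X).
$$

By a union bound, these hold simultaneously for all $x_0$ in a grid of spacing $1/n$. Since $|f_0'(x)|\ge f_0(x)/|x|$ in the tails, $p$ has no critical point in $J_n$ with $|x|\ge x_*$. Theorem 1 counts the modes in $[-x_*,x_*]$. ◇

Taking $p=f$ in these two proofs also shows that, under the hypotheses of Theorem 2,

$$
\sup_{J_n}|f/f_0-1|\to0\quad\text{in }\mathbb P\text{-probability}.\tag{15}
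$$

**Proof of Theorem 3.** In each tail one component of $f_0$ dominates. So $-\psi'(x)/x$ tends to a positive constant, $\psi''$ is bounded, and the proof of Theorem 2 applies. It shows that $\mathbb P\{h(J_n)=h_0\}\to1$.

It remains to show that, with probability tending to one, every $\pi_i$ has its mean in $J_n$. Each term of (1) is then strictly increasing to the left of $J_n$ and strictly decreasing to its right. The statements in Steps 1 and 2 hold with probability tending to one.

Let $x_1^\pm,x_2^\pm,x_3^\pm$ be the points in the two tails at which $n|x|f_0(x)$ equals $L^B$, $L^{B-1}$ and $L^{-1}$, respectively. Thus $J_n=[x_2^-,x_2^+]$. All six points have modulus of order $L^{1/2}$, and

$$
|x_3^\pm-x_1^\pm|=O(L^{-1/2}\log L)\to0.
$$

The interval $J_n'=[x_3^-,x_3^+]$ contains all the data with probability tending to one.

*Step 1: narrow atoms do not reach the tails.* Apply Lemma 2 with $\mathcal A=\Theta$, $W=[-n^b,n^b]$, $\omega=1_W$ and $g=f_0$, and with $Q$ the true mixing measure. Here $M=O(L)$ and $\mathcal D=\mathcal R=0$. So every heavy atom has $q(\theta)\le CL$.

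A heavy atom with $V<V_0$ therefore has $|\mu|\le(CV_0L)^{1/2}$ and $V\ge1/(CL)$. Fix $V_0>0$ so small that these atoms have means in $J_n$ and together contribute at most $n^{-2}$ outside $[x_1^-/2,x_1^+/2]$. Put

$$
\mathcal T=\{\theta:\mu\notin J_n,\ V\ge V_0\},
$$

and let $f_{\mathcal T}$ be the contribution of all atoms in $\mathcal T$. By Lemma 1, it suffices to show that no $\pi_i$ lies in $\mathcal T$.

*Step 2: the other atoms already account for the data.* A normal density increases towards its mean. So on $J_n$ we have $f_{\mathcal T}\le f(x_2^-)+f(x_2^+)$. By (15), this bound is $O(f_0/L)$ on $[x_1^-,x_1^+]$. Hence $f-f_{\mathcal T}=(1+o(1))f_0$ on that interval.

Let $f_2$ be the contribution of the atoms with $\mu\in J_n$ and $V\ge V_0$. By Step 1 and the bound on light atoms, $f_2=(1+o(1))f_0$ on $[x_1^+-1,x_1^+]$. The function $e^{x^2/(2V_0)}f_2(x)$ is a sum of log-convex functions, and so is log-convex. Therefore, for $0\le u\le x_3^+-x_1^+$,

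$$
\log f_2(x_1^++u)\ge2\log f_2(x_1^+)-\log f_2(x_1^+-u)-u^2/V_0=\psi(x_1^++u)+o(1).
$$

The last step uses the boundedness of $\psi''$. The left tail is treated in the same way, and so

$$
f-f_{\mathcal T}\ge\tfrac34f_0\quad\text{on }J_n'.\tag{16}
$$

*Step 3: the set $\mathcal T$ is unoccupied.* Condition on the data, the hyperparameters and the restriction of $\Gamma$ to the complement of $\mathcal T$. These determine whether (16) holds. Given all of $\Gamma$, the probability that no $\pi_i$ lies in $\mathcal T$ is $\prod_i\{1-f_{\mathcal T}(Y_i)/f(Y_i)\}$. Under our conditioning, this probability is therefore the reciprocal of

$$
E^\circ\prod_i\Big\{1+\frac{f_{\mathcal T}(Y_i)}{(f-f_{\mathcal T})(Y_i)}\Big\}.\tag{17}
$$

Here $f-f_{\mathcal T}$ is held fixed, and under $E^\circ$ the restriction $\Gamma_{\mathcal T}$ of $\Gamma$ to $\mathcal T$ is a gamma process with shape $\alpha G_0$ and rate $n+1$.

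Replacing that shape by $\bar G$ adds an independent gamma process, and so increases (17). Write $\bar E$ for the resulting expectation. When (16) holds and the data lie in $J_n'$, (17) is at most

$$
U_n=\bar E\prod_i\Big\{1+\tfrac43\,1_{J_n'}(Y_i)\frac{f_{\mathcal T}(Y_i)}{f_0(Y_i)}\Big\},
$$

which depends only on the data.

For $\theta\in\mathcal T$ we have $\int_{J_n'}\phi_\theta\le\frac12+o(1)\le\frac35$, because $V\ge V_0$ and $|x_3^\pm-x_2^\pm|\to0$. Hence

$$
E_0U_n\le\bar E\exp\big(\tfrac45n|\Gamma_{\mathcal T}|\big)\le5^{\bar G(\mathcal T)}\to1.
$$

Since $U_n\ge1$, it follows that $U_n\to1$ in probability. ◇

### A.5 The counterexamples

**Proof of Theorem 4.** We add small downward steps to the Cauchy density $f_*$. Each step is monotone, but is very close to a normal mixture that is not.

*The construction.* Let $\upsilon$ be smooth and compactly supported, with $|\upsilon|\le1$, $\upsilon=1$ on $[-1,1]$, $\upsilon\ge0$ on $[-2,2]$ and $\int\upsilon=0$. Let $\iota:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac18,\frac18]$ and zero off $[-\frac14,\frac14]$. For small $d>0$, put

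$$
\Psi_d(y)=(y^2-d^2)e^{-y^2/4}\iota(dy)+d^2\upsilon(y/d).
$$

Considering $|y|\le d$, $d\le|y|\le2d$ and $|y|\ge2d$ in turn shows that $\Psi_d\ge0$. The quantities $\sup\Psi_d$, $\sup|\Psi_d'|$ and $\int\Psi_d$ are bounded uniformly in $d$.

Given $\rho_j\downarrow0$, put $d_j=\rho_j^\gamma$, and choose positions $x_j$ and heights $t_j$ as follows.

- In case (a), $\gamma=(2-\beta)/4$, $x_j=\rho_j^{1-\gamma}$ and $t_j=\rho_j^\beta$.
- In case (b), $\gamma=1/8$, $x_j=\exp(\rho_j^{-\gamma'})$ and $t_j=\rho_j^{1/2}$, where $0<\gamma'<\min\{1/B,1/(32a)\}$.

Let the $\rho_j$ be small and decrease so fast that $\sum t_j<\infty$ and the intervals $[x_j/2,3x_j/2]$ are disjoint. With $\ell_j=\rho_j(1+x_j)$, define

$$
\zeta_j(x)=\frac{f_*(x_j)\,t_j}{\ell_j}\,\Psi_{d_j}\Big(\frac{x-x_j}{\ell_j}\Big),\qquad f_0(x)=C_0\Big\{f_*(x)+\sum_j\int_{|x|}^\infty\zeta_j\Big\},
$$

where $C_0$ normalises. The function $\zeta_j$ is supported in $[x_j/2,3x_j/2]$. It follows that $f_0\asymp f_*$, that $f_0/f_*\to C_0$ at infinity, and that $f_0'\le C_0f_*'$ on $(0,\infty)$.

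In case (a), $\sup\zeta_j=O(\rho_j^{\beta-1})$ and $\sup|\zeta_j'|=O(\rho_j^{\beta-2})$. Since the supports are disjoint, $f_0\in C^\beta$.

In case (b), $f_0$ is smooth, its only critical point is nondegenerate, and $-x\psi'(x)\ge3/2$ for large $|x|$. On the support of $\zeta_j$ we have $|x\psi'|+x^2|\psi''|=O(\rho_j^{-3/2})$ and $|\psi|\ge\rho_j^{-\gamma'}$. Elsewhere $|x\psi'|+x^2|\psi''|$ is bounded. So (3) holds with $A=2/\gamma'$.

*The nearby mixture.* Fix a large $j$, drop it from $\rho,\ell,d,t$, and take $x_0=x_j$. Choose the sample size

$$
n=\lceil(\kappa\ell\rho^2t^2d^7)^{-1}\rceil,\qquad\text{so that}\qquad\epsilon\asymp td^{7/2}.
$$

Then $L\asymp\log(1/\rho)$ in case (a), and $L\asymp\rho^{-\gamma'}$ in case (b). In both cases $L^ad^{1/2}\to0$, and $x_0$ and $\rho$ are in the ranges allowed in Section A.3.

On $W$, with $y=(x-x_j)/\ell$, write $f_0=g^\circ+e$, where

$$
g^\circ=C_0\Big\{f_*+c_j+f_*(x_j)\,t\int_y^\infty(u^2-d^2)e^{-u^2/4}du\Big\},\qquad e=C_0f_*(x_j)\,td^2\int_y^\infty\upsilon(u/d)\,du.
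$$

The constant $c_j$ collects the other steps and the effect of $\iota$, and satisfies $-o(\kappa)\le c_j\le C\kappa$. Since $\int\upsilon=0$, the function $e$ vanishes for $|y|>Cd$. Also $|e|\le C\kappa td^3$.

We claim that $g^\circ$ agrees on $W$, up to negligible error, with a positive mixture $g$ of normal densities of variance $\ell^2$. To see this, write $f_*$ as the mixture of $\phi_{0,V}$ over $V^{-1}\sim\chi_1^2$.

- The components with $V\le\ell^2$ contribute $f_*(x)\exp\{-(1+x^2)/(2\ell^2)\}$, which is negligible on $W$.
- The other components form the convolution of $\phi_{0,\ell^2}$ with a function of integral at most one. This function is at least $c\kappa$ on $2W$, as the components with $V\asymp(1+x_j)^2$ show.
- The integral in $g^\circ$ is a linear combination of $ye^{-y^2/4}$ and $\int_y^\infty e^{-u^2/4}du$ with bounded coefficients. It is therefore the convolution of $\phi$ with a bounded function.

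Since $t\to0$, the combined mixing density is positive on $2W$. Restricting it to $2W$ defines $g$.

We have $g/\kappa\to1$ on $W$ and $\int_W(f_0/g-1)^2\le C\ell t^2d^7\le C\ell\epsilon^2$. So (8) holds, and Proposition 1 gives

$$
|p_\pi-g|\le CL^a\kappa td^{7/2}=o(\kappa td^3)\quad\text{on }|y|\le1.
$$

*The extra modes.* Between $y=-d$ and $y=d$, the function $g$ rises by at least

$$
c\kappa td^3-C\kappa d\rho\,\frac{x_j}{1+x_j}.
$$

In both cases the second term is of smaller order than the first. Between $y=d$ and $y=1$, $g$ falls by at least $c\kappa t$. So $p_\pi$ has a local maximum within $\ell$ of $x_j$, with probability tending to one as $j\to\infty$. By symmetry it has another near $-x_j$.

This proves (a). In case (b), the expected number of observations beyond each of $\pm(x_j+\ell)$ is of order $n\kappa(1+x_j)\ge\rho^{-3}$, and $\rho^{-3}/L^B\to\infty$. So both modes lie in $I_n(B)$ with probability tending to one. ◇

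**Proof of Theorem 5.** All statements about the data and parameters hold with probability tending to one. Since $\nu>2$, we have $\sum_i(Y_i-m)^2\le Cn$.

Condition on the hyperparameters and the partition, and let $\bar Y_j$ be the cluster averages. Then $V^{-1}$ is gamma with shape $(s+n)/2$ and rate at most $\{S+\sum_i(Y_i-m)^2\}/2$. So $V\le C$. Given $V$, each distinct mean $\mu_j^*$ is normal, with expectation between $m$ and $\bar Y_j$ and variance at most $V$. So every $\mu_j^*$ is within $L$ of its expectation. Since $\sum_j(\bar Y_j-m)^2\le Cn$,

$$
\#\{j:\mu_j^*\ge x\}\le Cn/x^2\qquad\text{for all }x\ge n^{1/3}.\tag{18}
$$

Let $\tau_0>0$ be a lower bound for $\tau$, and put $\lambda=(1+\tau_0)^{-1/4}<1$. Given $V$, the hyperparameters and the other means, $\mu_i$ equals $\mu_j$ with probability proportional to $\phi_{\mu_j,V}(Y_i)$. With probability proportional to $\alpha\phi_{m,(1+\tau)V}(Y_i)$, it is instead drawn from a normal distribution with mean $(m+\tau Y_i)/(1+\tau)$ and variance at most $V$.

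Now $\lambda^2$ exceeds $1/(1+\tau)$ by a fixed amount. So if $V\le C$ and $Y_i\ge n^{1/3}$, the conditional probability that $|\mu_i-Y_i|>\lambda Y_i$ is at most $Cne^{-cY_i^2}$. Hence $|\mu_i-Y_i|\le\lambda Y_i$ for all such $i$.

Choose $1/3<\gamma_1<\gamma_2<1/\nu$, and let $x$ run through a geometric sequence of large fixed ratio in $[n^{\gamma_1},n^{\gamma_2}]$. Each interval $[x,2x]$ contains an observation, so each $[(1-\lambda)x,4x]$ contains some $\mu_j^*$.

By (18), only $o(x/L)$ distinct means exceed $(1-\lambda)x/2$. So on each side of this $\mu_j^*$, within distance $o(x)$, there is a point at distance at least $L$ from all the means. At these two points $p_\pi\le V^{-1/2}e^{-cL^2}$, whereas $p_\pi(\mu_j^*)\ge cV^{-1/2}/n$. Thus $p_\pi$ has a local maximum in $[(1-\lambda)x/2,5x]$.

These intervals are disjoint, and there are at least $cL$ of them. They all lie in $I_n(B)$, because the number of observations above $5n^{\gamma_2}$ is of order $n^{1-\nu\gamma_2}$. ◇

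## REFERENCES

Ascolani, F. (2026), "Posterior Concentration and Adaptation of the Mixing Measure in Dirichlet Process Mixtures," arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G., and Zanella, G. (2023), "Clustering Consistency With Dirichlet Process Mixtures," *Biometrika*, 110, 551-558.

Basturk, N., Cross, J., de Knijff, P., Hoogerheide, L., Labonne, P., and van Dijk, H.K. (2026), "BayesMultiMode: Bayesian Mode Inference in R," *Journal of Statistical Software*, 116(3).

Cai, D., Campbell, T., and Broderick, T. (2021), "Finite Mixture Models Do Not Reliably Learn the Number of Components," *Proceedings of Machine Learning Research*, 139, 1158-1169.

Canale, A., and De Blasi, P. (2017), "Posterior Asymptotics of Nonparametric Location-Scale Mixtures for Multivariate Density Estimation," *Bernoulli*, 23, 379-404.

Davies, P.L., and Kovac, A. (2004), "Densities, Spectral Densities and Modality," *The Annals of Statistics*, 32, 1093-1136.

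Donoho, D.L. (1988), "One-Sided Inference About Functionals of a Density," *The Annals of Statistics*, 16, 1390-1420.

Doob, J.L. (1984), *Classical Potential Theory and Its Probabilistic Counterpart*, New York: Springer-Verlag.

Escobar, M.D., and West, M. (1995), "Bayesian Density Estimation and Inference Using Mixtures," *Journal of the American Statistical Association*, 90, 577-588.

Ferguson, T.S. (1983), "Bayesian Density Estimation by Mixtures of Normal Distributions," in *Recent Advances in Statistics*, New York: Academic Press, pp. 287-302.

Geshkovski, B., Rigollet, P., and Sun, Y. (2024), "On the Number of Modes of Gaussian Kernel Density Estimators," arXiv:2412.09080.

Ghosal, S., and van der Vaart, A.W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *The Annals of Statistics*, 29, 1233-1263.

Ghosal, S., and van der Vaart, A.W. (2017), *Fundamentals of Nonparametric Bayesian Inference*, Cambridge: Cambridge University Press.

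Hall, P., and York, M. (2001), "On the Calibration of Silverman's Test for Multimodality," *Statistica Sinica*, 11, 515-536.

James, L.F., Lijoi, A., and Prünster, I. (2009), "Posterior Analysis for Normalized Random Measures With Independent Increments," *Scandinavian Journal of Statistics*, 36, 76-97.

Kruijer, W., Rousseau, J., and van der Vaart, A.W. (2010), "Adaptive Bayesian Density Estimation With Location-Scale Mixtures," *Electronic Journal of Statistics*, 4, 1225-1257.

Li, M., Liu, Z., Yu, C.-H., and Vannucci, M. (2021), "Semiparametric Bayesian Inference for Local Extrema of Functions in the Presence of Noise," arXiv:2103.10606.

Lo, A.Y. (1984), "On a Class of Bayesian Nonparametric Estimates: I. Density Estimates," *The Annals of Statistics*, 12, 351-357.

Mammen, E., Marron, J.S., and Fisher, N.I. (1992), "Some Asymptotics for Multimodality Tests Based on Kernel Density Estimates," *Probability Theory and Related Fields*, 91, 115-132.

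Miller, J.W., and Harrison, M.T. (2014), "Inconsistency of Pitman-Yor Process Mixtures for the Number of Components," *Journal of Machine Learning Research*, 15, 3333-3370.

van de Geer, S. (1993), "Hellinger-Consistency of Certain Nonparametric Maximum Likelihood Estimators," *The Annals of Statistics*, 21, 14-44.

Widman, K.-O. (1971), "Hölder Continuity of Solutions of Elliptic Systems," *Manuscripta Mathematica*, 5, 299-308.

Yoo, W.W., and Ghosal, S. (2019), "Bayesian Mode and Maximum Estimation and Accelerated Rates of Contraction," *Bernoulli*, 25, 2330-2358.
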